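\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathcal W_H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\lo}{\underline\lambda_H}
\newcommand{\up}{\overline\lambda_H}
\newcommand{\ls}{\lambda_H^\star}
\DeclareMathOperator{\range}{range}

\title{Constrained Gradient Equilibrium without Bridging:\\ An Exact Condition for Pointwise Approachability}
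\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner achieves constrained gradient equilibrium (CGEQ) if it plays only feasible actions and the running average of its gradients tends to zero. For adversaries restricted on every sliding window, Zhang et al.\ gave one necessary and one sufficient condition for CGEQ, and proved that the two agree under a bridging assumption. We show that neither condition is exact in general. We then give a Blackwell-type condition that is necessary and sufficient for every window constraint and every bounded payoff. For closed constraints on a compact outcome space with continuous payoffs, we prove that pointwise and uniform approachability coincide without bridging. In that setting, a single learner achieves CGEQ whenever it is achievable at all, knowing neither the constraint nor the window length.
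\end{abstract}

\tableofcontents

\section{Introduction}

Gradient equilibrium (GEQ), due to Angelopoulos, Jordan and Tibshirani \cite{ajt}, judges an online learner by the sum of the (sub)gradients it encounters. Write $g(x_t,z_t)\in\R^d$ for the gradient at the action $x_t$ when the outcome is $z_t$. The goal is
\begin{equation}\label{eq:geq}
\frac{\norm{S_T}}{T}\longrightarrow0,\qquad\text{where }S_T:=\sum_{t=1}^Tg(x_t,z_t).
\end{equation}
For the squared loss this says that forecasts are unbiased in the long run. For the pinball loss it says that quantile forecasts have the right coverage. In constrained GEQ (CGEQ), every $x_t$ must also lie in a given set $C$.

Zhang, Zhang, Pang, Wen, Deng and Han \cite{zhang} observed that CGEQ calls for local restrictions on the adversary. In their main model, any $H$ consecutive outcomes must form a word in a set $\W$. Their main theorem involves two numbers $\lo\le\up$, defined through bounded potentials on $\W$. It shows that $\up\le0$ is equivalent to \eqref{eq:geq} holding at a rate that is uniform over adversaries. For \eqref{eq:geq} itself, which they call pointwise approachability, it gives
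\[
\up\le0\quad\Longrightarrow\quad\text{CGEQ is achievable}\quad\Longrightarrow\quad\lo\le0.
\]
They close the gap under a bridging assumption, which asks that every window lead to every other window in boundedly many steps. This assumption already fails when the environment can make one irreversible change.

We close the gap in full generality. Our contributions are as follows.
\begin{enumerate}
\item First, we show that neither implication above can be reversed, even in one-dimensional forecasting with $H=2$ and mutually reachable windows (Theorem~\ref{thm:examples}).
\item Second, we define a directional value $\ls$ and prove that CGEQ is achievable if and only if $\ls=0$. Only boundedness of $g$ is used. We give an equivalent condition in terms of potentials, and we bound the best asymptotic error on both sides in terms of $\ls$ (Theorems~\ref{thm:main} and~\ref{thm:quant}). The definition of $\ls$ ranges over subsets of $\W$, and we prove that no Borel condition on $\W$ can replace it (Proposition~\ref{prop:borel}).
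\item Third, we prove that for compact, continuous instances the exact condition is $\up\le0$, with no connectivity assumption. This covers every finite outcome space (Theorem~\ref{thm:compact}).
\item Finally, for compact, continuous instances we construct one learner that succeeds against every closed constraint admitting CGEQ, without knowing $H$ or $\W$. For finite outcome spaces, one learner matches the minimax rate of each constraint up to a factor independent of $T$ (Theorem~\ref{thm:universal}).
\end{enumerate}

\subsection{Related work}

\paragraph{GEQ.}
Sufficient conditions for GEQ appear in \cite{ajt} and, with constraints, in \cite{ding}. Lee et al.\ \cite{lee} show that GEQ and Blackwell approachability reduce to each other. The closest work is \cite{zhang}, from which we take the model, the directional Bellman operators and the characterization of uniform approachability. To our knowledge, its pointwise statements were the best available.

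\paragraph{Blackwell approachability.}
Blackwell's strategy \cite{blackwell} plays against the direction of the accumulated payoff. Holding that direction fixed over long epochs is the standard way to handle a state variable \cite{shimkin,milman,cv,zhang}, and we use it too. On finite graphs, Chatterjee and Velner \cite{cv} reduce multidimensional mean-payoff games to scalar ones by hyperplane separation. Theorem~\ref{thm:examples}(a) shows that the direct analogue fails for infinite outcome spaces. Opportunistic approachability \cite{bms,marinov} adapts to an unknown restriction on the set of actions the opponent uses. Section~\ref{sec:unknown} adapts to an unknown restriction on their order.

\paragraph{Mean-payoff games on infinite graphs.}
Ohlmann \cite{ohlmann} certifies scalar mean-payoff objectives on arbitrary graphs by an ordinal rank and an unbounded potential. His proof finds a vertex from which all partial sums obey one affine bound. Our layered potentials follow this pattern. The vector objective needs a further ingredient, namely a bound on the growth of the potential while the learner attends to other directions. Ordinal ranks also separate pointwise from uniform guarantees in universal learning \cite{bousquet}. On compact state spaces, Gaubert and Vigeral \cite[Corollary~23]{gv} find an initial state whose finite-horizon values grow at the maximal rate, for operators that preserve continuity; see also \cite{agm}. The first assertion of Theorem~\ref{thm:compact} is a semicontinuous, infinite-horizon counterpart of that result.

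\paragraph{Combining online algorithms.}
Proposition~\ref{prop:combine} adapts the doubling-budget method of competitive analysis, as in Azar, Broder and Manasse \cite{abm}, to signed vector payoffs. Theorem~\ref{thm:universal} also uses Gold's idea of discarding candidates from a list until one never fails \cite{gold}.

\subsection{Organization}
Section~\ref{sec:negative} recalls the model and gives the two counterexamples. Section~\ref{sec:theory} states the exact characterization and its form in the compact case. Section~\ref{sec:unknown} treats unknown constraints. All proofs are in Appendix~\ref{app:proofs}.

\section{Negative Results for Bounded Potentials}\label{sec:negative}

Let $C$ and $\cZ$ be nonempty sets, and let $g:C\times\cZ\to\R^d$ satisfy $\norm{g}\le L$ for some $L>0$. In round $t$ the learner chooses $x_t\in C$. The adversary sees $x_t$ and reveals $z_t\in\cZ$. An outcome sequence is \emph{admissible} if each of its length-$H$ windows lies in a given nonempty set $\W\subseteq\cZ^H$.

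Elements of $\W$ are called \emph{states}. We write $s\to s'$, and call the state $s'$ a \emph{successor} of $s$, if $s'$ arises from $s$ by deleting the first outcome and appending an outcome $z$. In that case we set $g(x,s'):=g(x,z)$. As in \cite{zhang}, every state is assumed to have a successor. Admissible sequences are thus infinite paths $s_0\to s_1\to\cdots$.

The adversary chooses $s_0$ and shows it to the learner. This convention does not affect the asymptotics, since a learner can observe a first window at a cost of at most $HL$. A \emph{strategy} maps the outcomes seen so far to the next action. The origin is \emph{pointwise approachable} if some strategy achieves \eqref{eq:geq} on every admissible sequence. It is \emph{uniformly approachable} if the convergence can be made uniform over these sequences.

For $u\in\Sph$ and bounded $\varphi:\W\to\R$, let
\begin{equation}\label{eq:operator}
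(\cT_u\varphi)(s):=\inf_{x\in C}\ \sup_{s':\,s\to s'}\bigl\{\ip{u,g(x,s')}+\varphi(s')\bigr\}.
\end{equation}
By backward induction, the $H$-round operator of \cite{zhang} is the power $\cT_u^H$. With $\varphi$ ranging over bounded functions, their values are
\[
\lo:=\sup_u\sup_\varphi\inf_s\,(\cT_u^H\varphi-\varphi)(s),\qquad
\up(u):=\inf_\varphi\sup_s\,(\cT_u^H\varphi-\varphi)(s),\qquad
\up:=\sup_u\up(u).
\]

\begin{theorem}[Zhang et al.\ {\cite[Theorem~3.6]{zhang}}]\label{thm:source}
Pointwise approachability implies $\lo\le0$. Uniform approachability is equivalent to $\up\le0$. If every state reaches every other state in a bounded number of $H$-round blocks, then $\lo=\up$ and the two notions coincide.
\end{theorem}

Our examples use the forecasting problem of \cite[Section~2]{zhang}, with outcomes that carry a label as well as a bit $y(z)\in\{0,1\}$:
\begin{equation}\label{eq:forecast}
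C=[0,\tfrac12],\qquad g(p,z)=p-y(z).
\end{equation}

\begin{theorem}\label{thm:examples}
There are two instances of \eqref{eq:forecast}, with $H=2$, countable $\cZ$ and mutually reachable states, that have the following properties.
\begin{enumerate}
\item[(a)] In the first, $\lo\le0$. For each $u\in\{-1,+1\}$, a constant forecast even guarantees $\sup_TuS_T<\infty$ on every admissible sequence. Yet the origin is not pointwise approachable.
\item[(b)] In the second, $\up>0$. Yet a strategy guarantees $|S_T|\le K(s_0)+\sqrt T$ for all $T$, with $K(s_0)<\infty$.
\end{enumerate}
\end{theorem}

In both instances the adversary may produce $n$ consecutive ones, for any $n\ge2$, after a waiting period filled with zeros. The wait is $n$ in (a) and $n^2$ in (b). This suggests two requirements for an exact condition.
\begin{enumerate}
\item The damage from an attack should be compared with the time needed to prepare it. Payoff collected during the wait should not be credited to the learner, because a linear reserve would itself violate \eqref{eq:geq}.
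\item An attack matters only if it can be repeated indefinitely. It should therefore end in a state from which another attack is possible.
\end{enumerate}

\begin{definition}\label{def:delayed}
A \emph{sub-constraint} is a nonempty set $X\subseteq\W$ in which every state has a successor in $X$. Let $\cT_{u,X}$ be the operator \eqref{eq:operator} with $s,s'$ restricted to $X$, and let $V_n^{u,X}:=\cT_{u,X}^n0$ be the $n$-round value in direction $u$. The \emph{delayed value} at $s\in X$ and its growth rate are
\begin{align*}
D_n^{u,X}(s)&:=\sup\bigl\{V_{n-k}^{u,X}(s_k):\ 0\le k\le n,\ s=s_0\to\cdots\to s_k\text{ in }X\bigr\},\\
\mu^{u,X}(s)&:=\limsup_{n\to\infty}\frac{D_n^{u,X}(s)}{n}\ \in[0,L].
\end{align*}
\end{definition}

In the delayed game, the adversary moves unscored for $k$ rounds and then plays the scalar game in direction $u$ for $n-k$ rounds, never leaving $X$.

\section{Pointwise Approachability of CGEQ}\label{sec:theory}

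\subsection{Approachability under arbitrary constraints}

We state one condition in terms of delayed values and one in terms of potentials.

\begin{definition}[Delayed Blackwell condition]
The delayed Blackwell condition is $\ls=0$, where
\[
\ls:=\sup_{u\in\Sph}\ \sup_{X\text{ sub-constraint}}\ \inf_{s\in X}\ \mu^{u,X}(s).
\]
\end{definition}

\begin{definition}[Layered potential]
A layered potential for $u\in\Sph$ and $\varepsilon>0$ consists of an ordinal-valued function $\rho$ and real-valued functions $0\le\varphi\le\psi$ on $\W$, with the following property. For each state $s$ there is an action $x$ such that every successor $s'$ satisfies either $\rho(s')<\rho(s)$, or
\begin{equation}\label{eq:layer}
\rho(s')=\rho(s),\qquad
\ip{u,g(x,s')}+\varphi(s')\le\varphi(s)+\varepsilon,\qquad
\psi(s')\le\psi(s)+\varepsilon.
\end{equation}
\end{definition}

Bounded potentials correspond to constant $\rho$ and $\psi$. In general, $\rho$ permits finitely many exceptional rounds on each path. The envelope $\psi$ lets $\varphi$ be unbounded, provided it grows slowly whatever the learner plays.

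\begin{theorem}[Exact characterization]\label{thm:main}
For every $H$, every $\W$ and every bounded $g$, the following are equivalent.
\begin{enumerate}
\item[(i)] The origin is pointwise approachable.
\item[(ii)] $\ls=0$.
\item[(iii)] A layered potential exists for every $u\in\Sph$ and every $\varepsilon>0$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:sandwich}
[\lo]_+\le H\ls\le[\up]_+.
\end{equation}
If all states are mutually reachable, with no bound on the number of steps, then $\ls=\sup_u\mu^{u,\W}(s)$ for any state $s$.
\end{theorem}

By \eqref{eq:sandwich}, the theorem contains both implications displayed in the introduction. By Theorem~\ref{thm:examples}, it is strictly stronger than each of them. If the initial state is fixed in advance, one applies the theorem to the set of states reachable from it.

The value $\ls$ also measures how badly CGEQ fails. Define the best asymptotic error
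\[
v^\star:=\inf_{\text{strategies}}\ \sup_{\text{admissible sequences}}\ \limsup_{T\to\infty}\frac{\norm{S_T}}{T}.
\]

\begin{theorem}[Quantitative pointwise guarantee]\label{thm:quant}
In every dimension,
\[
\tfrac12\ls\ \le\ v^\star\ \le\ 4L^{2/3}(\ls)^{1/3}.
\]
For each $0<c<\ls$, one deterministic causal adversary forces $\limsup_T\norm{S_T}/T\ge c/2$ against every sequence of actions.
\end{theorem}

The last sentence shows that a randomized learner cannot achieve CGEQ when $\ls>0$ either.

The values $\lo$ and $\up$ can be written using limits of the finite-horizon values $V_n^{u,\W}$ \cite{zhang}, whereas $\ls$ also ranges over subsets of $\W$. The next result shows that this extra complexity is inherent. For countable $\cZ$, we regard constraint sets with $H=2$ as points of the Cantor space $\{0,1\}^{\cZ^2}$.

\begin{proposition}\label{prop:borel}
There is an instance of \eqref{eq:forecast} with countable $\cZ$ in which the constraint sets $\mathcal W_2$ that admit pointwise approachability form a complete coanalytic set. In particular, this set is not Borel.
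\end{proposition}

Hence no formula built from the numbers $V_n^{\pm1,\mathcal W_2}(s)$ by countably many suprema, infima and limits characterizes CGEQ.

\subsection{Approachability under compact constraints}

The examples above rely on a lack of compactness. Under the following assumption, the characterization becomes simpler.

\begin{assumption}[Compactness]\label{ass:compact}
The space $\cZ$ is compact and metric, $\W$ is closed in $\cZ^H$, and $g(x,\cdot)$ is continuous for every $x\in C$.
\end{assumption}

The assumption holds whenever $\cZ$ is finite. For compact metric $C,\cZ$ and continuous $g$, it also holds for the locally feasible windows of \cite[Section~4]{zhang}, which are those with $\sum_{h=1}^Hg(x,z_h)=0$ for some $x\in C$.

\begin{theorem}[Approachability under compact constraints]\label{thm:compact}
Suppose Assumption~\ref{ass:compact} holds. For every $u\in\Sph$ and $c<\up(u)/H$, a deterministic causal adversary forces $\ip{u,S_T}\ge cT$ for all $T$ against every sequence of actions. Moreover, $H\ls=[\up]_+$, and
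\[
\text{pointwise approachability}\iff\text{uniform approachability}\iff\up\le0.
\]
\end{theorem}

\begin{remark}
The equivalence extends to any nonempty closed convex target $\mathcal D$. The appendix of \cite{zhang} shows that $\mathcal D$ is uniformly approachable if and only if $\up(u)\le H\sup_{w\in\mathcal D}\ip{u,w}$ for all $u\in\Sph$. If this fails, the adversary of Theorem~\ref{thm:compact} keeps $S_T/T$ a fixed positive distance away from $\mathcal D$.
\end{remark}

\begin{remark}
Continuity cannot be dropped, even for the pinball loss. Take $C=[0,1]$, $\cZ=\{1\}\cup\{1+\frac1n:n\ge1\}$ and $g(x,z)=\mathbf 1\{z\le x\}-\frac12$. Allow the pairs $(1+\frac1{n+1},1+\frac1n)$, $(2,1)$ and $(1,1)$, which form a closed set. Every admissible sequence is eventually equal to $1$, so alternating between the actions $0$ and $1$ achieves \eqref{eq:geq}. No uniform rate is possible, since the payoff can be forced to equal $-\frac12$ for arbitrarily long.
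\end{remark}

\section{Algorithms under Unknown Constraints}\label{sec:unknown}

\subsection{Combining countably many learners}

Admissibility depends only on the outcomes. A learner can therefore simulate any strategy on the realized outcomes, and the simulated strategy keeps its guarantee even if its actions are not played. Algorithm~\ref{alg:combine} uses this to compete with a countable family of strategies.

\begin{algorithm}[ht]
\caption{Combining strategies with doubling budgets}\label{alg:combine}
\begin{algorithmic}[1]
\State \textbf{Input:} strategies $\sigma_1,\sigma_2,\ldots$, each evaluated on the full history of outcomes.
\For{stage $j=1,2,\ldots$}
  \For{trial $k=1,\ldots,j$}
    \State $\Delta\gets0$.
    \While{$\norm{\Delta}\le2^{j-k}L$}
      \State Play the action $x$ prescribed by $\sigma_k$, observe $z$, and set $\Delta\gets\Delta+g(x,z)$.
    \EndWhile
  \EndFor
\EndFor
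\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:combine}
Fix an outcome sequence, and let $S_t^{(k)}$ be the cumulative payoff of $\sigma_k$ on it. For all $k,T\ge1$, Algorithm~\ref{alg:combine} satisfies
\[
\norm{S_T}\le2^{k+2}\max\Bigl\{L,\ 4\max_{t\le T}\norm{S_t^{(k)}}\Bigr\}.
\]
\end{proposition}

The algorithm is deterministic and needs no convexity. In the proof of Theorem~\ref{thm:main}, it turns strategies with arbitrarily small error into one strategy with error zero.

\subsection{Learning without knowing the window}

Now suppose that the learner knows only $C$, $\cZ$ and $g$. In particular, it is not shown an initial window. As a benchmark, let
\[
R_T(\W):=\inf_{\text{strategies}}\ \sup_{\text{admissible }z_1,z_2,\ldots}\ \max_{t\le T}\norm{S_t}.
\]
This is the minimax error of a learner that also knows $H$, $\W$ and $T$.

\begin{theorem}[CGEQ under unknown constraints]\label{thm:universal}
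Let $C$ and $\cZ$ be compact metric spaces, and let $g$ be continuous.
\begin{enumerate}
\item[(a)] There is one strategy that approaches the origin uniformly for every $H$ and every closed $\W$ for which the origin is pointwise approachable.
\item[(b)] If $\cZ$ is finite, there is one strategy with the following property. For every $H$ and $\W$, there is a constant $\kappa(\W)$ such that
\[
\norm{S_T}\le\kappa(\W)\max\{R_T(\W),L\}
\]
for all $T$ and all admissible sequences.
\end{enumerate}
\end{theorem}

These guarantees are information-theoretic. The rate in (a) depends on $\W$, the constant in (b) can be very large, and we make no claim of computational efficiency.

\begin{thebibliography}{99}\small
\bibitem{agm} M.~Akian, S.~Gaubert, and L.~Marchesini. The competitive spectral radius of families of nonexpansive mappings. arXiv:2410.21097, 2024.
\bibitem{ajt} A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.
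\bibitem{abm} Y.~Azar, A.~Z. Broder, and M.~S. Manasse. On-line choice of on-line algorithms. In \emph{SODA}, pages 432--440, 1993.
\bibitem{bms} A.~Bernstein, S.~Mannor, and N.~Shimkin. Opportunistic approachability and generalized no-regret problems. \emph{Mathematics of Operations Research}, 39(4), 2014.
\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.
\bibitem{bousquet} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. In \emph{STOC}, 2021.
\bibitem{cv} K.~Chatterjee and Y.~Velner. Hyperplane separation technique for multidimensional mean-payoff games. arXiv:1210.3141, 2012.
\bibitem{ding} T.~Ding, I.~Gibbs, and R.~J. Tibshirani. Calibrated multi-level quantile forecasting. arXiv preprint, 2026.
\bibitem{gv} S.~Gaubert and G.~Vigeral. A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 152, 2012. Numbering as in arXiv:1012.4765.
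\bibitem{gold} E.~M. Gold. Language identification in the limit. \emph{Information and Control}, 10(5):447--474, 1967.
\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{lee} B.~W. Lee, N.~Haghtalab, M.~I. Jordan, and R.~J. Tibshirani. Blackwell approachability and gradient equilibrium are equivalent. arXiv:2606.27315, 2026.
\bibitem{marinov} T.~V. Marinov, M.~Mohri, P.~Okoroafor, J.~Schneider, and J.~Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.
\bibitem{milman} E.~Milman. Approachable sets of vector payoffs in stochastic games. \emph{Games and Economic Behavior}, 56(1):135--147, 2006.
\bibitem{ohlmann} P.~Ohlmann. Positionality of mean-payoff games on infinite graphs. arXiv:2305.00347, 2023.
\bibitem{shimkin} N.~Shimkin and A.~Shwartz. Guaranteed performance regions in Markovian systems with competing decision makers. \emph{IEEE Transactions on Automatic Control}, 38(1):84--95, 1993.
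\bibitem{zhang} K.~Zhang, L.~Zhang, Y.~Pang, Y.~Wen, Z.~Deng, and Y.~Han. Constrained gradient equilibrium: Approachability under locally constrained adversaries. arXiv:2610.33985, 2026.
\end{thebibliography}

\appendix
\section{Proofs of main results}\label{app:proofs}

We use three elementary facts throughout. Write $\range(\varphi):=\sup\varphi-\inf\varphi$ and $S_0:=0$.

\begin{enumerate}
\item[(F1)] Let $X$ be a sub-constraint, $s\in X$ and $\gamma>0$. Starting from $s$, the learner can ensure $\ip{u,S_n}\le V_n^{u,X}(s)+\gamma$ along every path in $X$. The adversary can stay in $X$ and ensure $\ip{u,S_n}\ge V_n^{u,X}(s)-\gamma$ against every sequence of actions. For this, each player makes a $\gamma/n$-optimal choice at each step of the recursion $V_{m+1}^{u,X}=\cT_{u,X}V_m^{u,X}$.

\item[(F2)] The operator $\cT_u$ is monotone and commutes with adding constants. Hence, for bounded $\varphi$,
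\begin{align*}
\cT_u^H\varphi\ge\varphi+c&\ \Longrightarrow\ V_{nH}^{u,\W}\ge nc-\range(\varphi),\\
\cT_u^H\varphi\le\varphi+c&\ \Longrightarrow\ V_{nH}^{u,\W}\le nc+\range(\varphi).
\end{align*}

\item[(F3)] If $s\to s'$ in $X$, then $D_{n+1}^{u,X}(s)\ge D_n^{u,X}(s')$, and so $\mu^{u,X}(s)\ge\mu^{u,X}(s')$. Enlarging $X$ can only increase $V_n^{u,X}$, $D_n^{u,X}$ and $\mu^{u,X}$.
\end{enumerate}

Proposition~\ref{prop:combine} and the key Lemma~\ref{lem:key} are proved directly from the definitions and these facts. Theorem~\ref{thm:quant} uses the lemma, and Theorem~\ref{thm:main} uses all three results.

\subsection{Proof of Theorem~\ref{thm:examples}}

\begin{proof}
Given waiting times $a_n\ge1$, let
\[
\cZ:=\{o\}\cup\{(n,i):n\ge2,\ 1\le i\le a_n+n\},\qquad y(o):=0,\quad y(n,i):=\mathbf 1\{i>a_n\}.
\]
Let $\mathcal W_2$ consist of $(o,o)$ and all consecutive pairs on the cycles
\[
o,\ (n,1),\ (n,2),\ \ldots,\ (n,a_n+n),\ o\qquad(n\ge2).
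\]
All states are mutually reachable. Let $t_0$ be the first $t\ge0$ with $z_t=o$, where $z_0$ is the last outcome of $s_0$. This time is determined by $s_0$.

(a) Take $a_n=n$. The forecast $p\equiv0$ gives $S_T\le0$. The forecast $p\equiv\frac12$ gives $S_T\ge-t_0/2$, because after time $t_0$ each run of $n$ ones directly follows $n$ zeros. Thus $\sup_nV_n^{u,\mathcal W_2}(s)<\infty$ for both signs $u$ and every $s$, and (F2) gives $\lo\le0$.

Now let the adversary, whenever $z_t=o$, enter a cycle with $n\ge t$. Whatever the forecasts, $S_{t+2n}-S_{t+n}\le-n/2$. Hence $|S_T|\ge n/4\ge T/12$ for some $T\in\{t+n,t+2n\}$. This happens for infinitely many $T$.

(b) Take $a_n=n^2$. From the state ending in $(n,n^2)$, the next $n$ bits are ones, so $V_n^{-1,\mathcal W_2}\ge n/2$ at that state. Letting $n\to\infty$ through even values in (F2) gives $\up\ge1$.

Let the learner play $\frac12$ if the previous outcome is $(n,i)$ with $n^2-n\le i<n^2+n$, and $0$ otherwise. The payoff vanishes except on the last $2n$ outcomes $(n,i)$ of a cycle. There it equals $+\frac12$ for $n$ rounds and then $-\frac12$ for $n$ rounds. So for $T\ge t_0$ we have $S_T=S_{t_0}$ unless $T$ lies in such a stretch. In that case $|S_T-S_{t_0}|\le n/2$ and $T\ge n^2-n\ge n^2/4$. Therefore $|S_T|\le t_0+\sqrt T$ for all $T$.
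\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{(i) implies (ii).} Pointwise approachability gives $v^\star=0$, so $\ls=0$ by Theorem~\ref{thm:quant}.

\textbf{(ii) implies (i).} Theorem~\ref{thm:quant} gives $v^\star=0$. For each $k\ge1$, choose a strategy $\sigma_k$ with $\limsup_T\norm{S_T^{(k)}}/T\le4^{-k}$ on every admissible sequence. On each such sequence we then also have
\[
\limsup_{T\to\infty}\frac1T\max_{t\le T}\norm{S_t^{(k)}}\le4^{-k}.
\]
By Proposition~\ref{prop:combine}, Algorithm~\ref{alg:combine} satisfies $\limsup_T\norm{S_T}/T\le2^{k+4}4^{-k}$ for every $k$. Let $k\to\infty$.

\textbf{(iii) implies (ii).} Fix $u$, $\varepsilon$, a layered potential and a sub-constraint $X$. Let $s$ minimize $\rho$ on $X$. The rank cannot fall along a path in $X$ from $s$, so \eqref{eq:layer} holds for every transition of such a path. Suppose $s_k$ is reached from $s$ in $k$ steps within $X$. Play the designated actions from $s_k$ onward. Telescoping \eqref{eq:layer} and using $0\le\varphi\le\psi$ gives
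\[
V_{n-k}^{u,X}(s_k)\le\varphi(s_k)+\varepsilon(n-k)\le\psi(s_k)+\varepsilon(n-k)\le\psi(s)+\varepsilon n.
\]
Hence $\mu^{u,X}(s)\le\varepsilon$. Since $u$, $X$ and $\varepsilon$ were arbitrary, $\ls=0$.

\textbf{(ii) implies (iii).} Fix $u$ and $\varepsilon$, and put $\eta:=\varepsilon/2$. We claim that every nonempty $X\subseteq\W$ has a nonempty subset $Y$, carrying real functions $0\le\varphi\le\psi$, with two properties:
\begin{itemize}
\item every successor in $X$ of a state in $Y$ lies in $Y$;
\item each state in $Y$ has an action for which the two inequalities in \eqref{eq:layer} hold at all of its successors in $X$.
\end{itemize}
If some $s\in X$ has no successor in $X$, take $Y=\{s\}$ and $\varphi=\psi=0$.

Otherwise $X$ is a sub-constraint. Lemma~\ref{lem:key} gives $s\in X$, a strategy $\sigma$ and a constant $K$ with $\norm{S_T}\le K+\eta T$ along all paths in $X$ from $s$. Let $Y$ be the set of states reachable from $s$ within $X$. For $a\in Y$, let $k(a)$ be the length of a shortest such path, and define
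\[
\psi(a):=2K+\varepsilon k(a),\qquad
\varphi(a):=\inf_{\text{strategies}}\ \sup_{\text{paths in $X$ from $a$}}\ \sup_{m\ge0}\ \bigl\{\ip{u,S_m}-\eta m\bigr\}.
\]
Then $\varphi\ge0$, and $\psi(a')\le\psi(a)+\varepsilon$ whenever $a\to a'$ in $Y$.

To bound $\varphi(a)$, feed $\sigma$ a shortest path from $s$ to $a$ and use its continuation. With $k=k(a)$, the next $m$ rounds satisfy
\[
\ip{u,S_{k+m}-S_k}\le2K+2\eta k+\eta m=\psi(a)+\eta m.
\]
Thus $\varphi(a)\le\psi(a)$. Finally, take a strategy within $\eta$ of the infimum defining $\varphi(a)$, and let $x$ be its first action. Its continuation after a move to $a'\in X$ is a candidate in the definition of $\varphi(a')$. Therefore
\[
\ip{u,g(x,a')}-\eta+\varphi(a')\le\varphi(a)+\eta.
\]
This proves the claim.

We now exhaust $\W$ by transfinite recursion. Put $X_\alpha:=\W\setminus\bigcup_{\beta<\alpha}Y_\beta$. As long as $X_\alpha$ is nonempty, let $Y_\alpha\subseteq X_\alpha$ be given by the claim. The sets $Y_\alpha$ are disjoint and nonempty, so the recursion ends and they partition $\W$. On $Y_\alpha$, set $\rho:=\alpha$ and use the functions $\varphi,\psi$ from the claim. A successor of a state in $Y_\alpha$ either lies outside $X_\alpha$ and has smaller rank, or lies in $Y_\alpha$ and satisfies \eqref{eq:layer}.

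\textbf{The remaining assertions.} Suppose $\cT_u^H\varphi\ge\varphi+c$ for a bounded $\varphi$. Since $D_n^{u,\W}\ge V_n^{u,\W}$, (F2) gives $\mu^{u,\W}\ge c/H$ at every state. As $\ls\ge0$, the left inequality in \eqref{eq:sandwich} follows.

Suppose next that $c>[\up]_+$. For each $u$ there is a bounded $\varphi$ with $\cT_u^H\varphi\le\varphi+c$. One extra round changes a value by at most $L$, so (F2) and (F3) give
\[
V_m^{u,X}\le cm/H+\range(\varphi)+HL
\]
for all $m$ and all sub-constraints $X$. Since $c>0$, this yields $\mu^{u,X}\le c/H$, and the right inequality follows.

If all states are mutually reachable, then by (F3) the function $\mu^{u,\W}$ is constant and dominates every $\mu^{u,X}$. The supremum over $X$ is then attained at $X=\W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}

\begin{proof}
\textbf{Lower bound.} Let $0<c<\ls$. Choose $u$ and a sub-constraint $X$ such that $\mu^{u,X}>c$ throughout $X$. The adversary starts in $X$ and repeats the following attack.

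Suppose that $t$ rounds have been played and the state is $s\in X$. Choose $n\ge(t+1)^2$ with $D_n^{u,X}(s)>cn$. There is then a path in $X$, of some length $k\le n$, from $s$ to a state $s'$ with $V_{n-k}^{u,X}(s')>cn$. The adversary follows this path. By (F1), it can then stay in $X$ and ensure
\[
\ip{u,S_{t+n}-S_{t+k}}\ge cn.
\]
So $\norm{S_T}\ge cn/2$ for some $T\in\{t+k,t+n\}$, and for this $T$,
\[
\frac{\norm{S_T}}{T}\ge\frac c2\cdot\frac{n}{t+n}.
\]
The attack ends in $X$, so the next one can begin. Along successive attacks, $t\to\infty$ and $n/(t+n)\to1$. Hence $\limsup_T\norm{S_T}/T\ge c/2$.

\textbf{Upper bound.} Fix $\eta>4L^{2/3}(\ls)^{1/3}$. Call a state \emph{good} if some strategy guarantees $\limsup_T\norm{S_T}/T\le\eta$ along every path in $\W$ from that state. Finitely many initial rounds do not affect this limit superior. So the learner meets the bound on any path that enters a good state, by switching to that state's strategy upon the first entry.

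Suppose that the set $X$ of states that are not good is nonempty. A state whose successors are all good is itself good, so $X$ is a sub-constraint. Take $s\in X$ and $\sigma$ from Lemma~\ref{lem:key}. Starting at $s$, follow $\sigma$ while the path stays in $X$, and switch as above if it leaves $X$. In both cases $\limsup_T\norm{S_T}/T\le\eta$. Thus $s$ is good, which is a contradiction.

Every state is therefore good, and $v^\star\le\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:borel}}

\begin{proof}
Let $\N^{<\N}$ be the set of finite sequences of natural numbers. Take $\cZ:=\N^{<\N}\times\{0,1,2,\ldots\}$ and $y(a,i):=\mathbf 1\{i\ge1\}$. Let $\mathfrak A$ be the collection of nonempty sets $\mathcal W_2\subseteq\cZ^2$ in which every state has a successor and for which the origin is pointwise approachable.

\textbf{$\mathfrak A$ is coanalytic.} The nonempty sets $X\subseteq\cZ^2$ in which every state has a successor form a Borel collection. On it, $X\mapsto V_n^{u,X}(s)$ is Borel by induction on $n$. Indeed, each supremum is over countably many states, and each infimum can be restricted to rational forecasts because its argument is $1$-Lipschitz in $p$. Hence the collection $\mathfrak B$ of such $X$ with $\max_{u=\pm1}\inf_{s\in X}\mu^{u,X}(s)>0$ is Borel. By Theorem~\ref{thm:main}, pointwise approachability fails exactly when $\mathcal W_2$ has a subset in $\mathfrak B$. This is an analytic condition.

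\textbf{$\mathfrak A$ is complete.} The trees $U\subseteq\N^{<\N}$ with no infinite branch form a complete coanalytic set \cite[Theorem~27.1]{kechris}. We may assume that every tree contains the root. Given $U$, let $\mathcal W_2(U)$ allow the following consecutive outcomes, for $a\in U$:
\begin{itemize}
\item $(a,i)$ followed by $(a,\max\{i-1,0\})$, for every $i\ge0$;
\item $(a,0)$ followed by $(b,i)$, for every child $b\in U$ of $a$ and every $i\ge1$.
\end{itemize}
Every state has a successor, and the map $U\mapsto\mathcal W_2(U)$ is continuous.

If $U$ has no infinite branch, every admissible sequence contains finitely many ones, and $p\equiv0$ achieves \eqref{eq:geq}. If $U$ has an infinite branch, the adversary descends it. From $z_t=(a,0)$ it moves to the next node with counter $i>t$. Then $S_{t+i}-S_t\le-i/2$, so $|S_T|\ge i/4\ge T/8$ for some $T\in\{t,t+i\}$. This happens infinitely often. Thus $\mathcal W_2(U)\in\mathfrak A$ if and only if $U$ has no infinite branch.
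\end{proof}

\subsection{Proof of Theorem~\ref{thm:compact}}

\begin{proof}
The relation $s\to s'$ is closed in the compact space $\W\times\W$. Let $f$ be bounded and upper semicontinuous. For each $x$, the supremum of $\ip{u,g(x,s')}+f(s')$ over the successors of $s$ is attained. It is upper semicontinuous in $s$, since its superlevel sets are projections of compact sets. An infimum of upper semicontinuous functions is upper semicontinuous, so $\cT_uf$ is bounded and upper semicontinuous.

Fix $c<\up(u)/H$ and define
\[
f_0:=0,\qquad f_{n+1}:=\min\{0,\ \cT_uf_n-c\}.
\]
Each $f_n$ is bounded and upper semicontinuous, and $f_{n+1}\le f_n$ by induction. Suppose that some $f_{n+1}$ were negative everywhere. Then $\cT_uf_n=f_{n+1}+c\le f_n+c$, and iterating gives $\cT_u^Hf_n\le f_n+Hc$. This contradicts $Hc<\up(u)$. So the compact nested sets $\{f_n\ge0\}$ are nonempty, and they have a common point $s_0$.

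Put $f:=\inf_nf_n$ and $X:=\{f>-\infty\}$. Then $f\le0$ and $f(s_0)=0$. Let $s\in X$ and $x\in C$. For each $n$ we have $(\cT_uf_n)(s)\ge f_{n+1}(s)+c\ge f(s)+c$. Therefore the sets
\[
\bigl\{s':\ s\to s',\ \ \ip{u,g(x,s')}+f_n(s')\ge f(s)+c\bigr\}
\]
are nonempty, compact and nested. Any point $s'$ in their intersection lies in $X$ and satisfies
\[
\ip{u,g(x,s')}+f(s')\ge f(s)+c.
\]
Let the adversary always answer with such a state. From any $s\in X$, telescoping gives
\[
\ip{u,S_T}\ge cT+f(s)-f(s_T)\ge cT+f(s).
\]
Taking $s=s_0$ proves the first assertion.

We have also shown that $X$ is a sub-constraint and that $V_T^{u,X}(s)\ge cT+f(s)$ on $X$. Hence $\ls\ge c$. Together with \eqref{eq:sandwich}, this gives $H\ls=[\up]_+$. The equivalences now follow from Theorems~\ref{thm:main} and~\ref{thm:source}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:combine}}

\begin{proof}
Every budget is at least $L$ and is overshot by at most $L$. So the payoff accumulated in a trial never exceeds twice its budget in norm. The budgets of stage $j$ sum to less than $2^jL$. Hence $\norm{S_T}\le2^{J+2}L$ whenever round $T$ belongs to a stage $j\le J$.

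Put $M:=\max_{t\le T}\norm{S_t^{(k)}}$, and let $J\ge k$ be the least integer with $2^{J-k}L\ge2M$. Then $2^{J-k}L\le\max\{L,4M\}$. In trial $k$ of stage $J$, the vector $\Delta$ is a difference of two cumulative payoffs of $\sigma_k$. Up to round $T$ its norm is at most $2M$, so this trial cannot have ended by round $T$. Therefore
\[
\norm{S_T}\le2^{J+2}L\le2^{k+2}\max\{L,4M\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

Fix a countable dense set $C_0\subseteq C$. Also fix successively finer finite partitions $\mathcal P_1,\mathcal P_2,\ldots$ of $\cZ$ whose maximal cell diameters tend to zero. Call an $n$-round strategy \emph{simple} if it takes values in $C_0$ and, for some $m$, depends on past outcomes only through their cells in $\mathcal P_m$. There are countably many simple strategies. A \emph{play} of an $n$-round strategy is a sequence $(x_t,z_t)_{t\le n}$ that it generates from arbitrary outcomes.

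\begin{lemma}\label{lem:simple}
Let $O\subseteq(C\times\cZ)^n$ be open. If all plays of some strategy lie in $O$, then all plays of some simple strategy lie in a compact subset of $O$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $x$ be the first action of the given strategy. For each $z\in\cZ$, the section of $O$ at $(x,z)$ is open and contains all plays of the continuation strategy. By induction, there is a simple $(n-1)$-round strategy $\pi_z$ whose plays lie in a compact subset $F_z$ of that section. Since $\{(x,z)\}\times F_z$ is compact and $O$ is open, there is $r_z>0$ with
\[
\overline B(x,r_z)\times\overline B(z,r_z)\times F_z\subseteq O,
\]
where $\overline B$ denotes a closed ball.

Choose a finite set $E\subseteq\cZ$ such that the open balls $B(z,r_z/2)$, $z\in E$, cover $\cZ$. Put $r:=\min_{z\in E}r_z/2$. Choose $x'\in C_0$ within distance $r$ of $x$, and choose $m$ such that all cells of $\mathcal P_m$ have diameter at most $r$. Each cell then lies in $\overline B(z,r_z)$ for some $z\in E$, and we assign one such $z$ to it.

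Play $x'$, and then follow $\pi_z$ for the point $z$ assigned to the cell of the first outcome. This strategy is simple, because it uses finitely many simple continuations and the partitions refine one another. Its plays lie in the compact set $\bigcup_{z\in E}\{x'\}\times\overline B(z,r_z)\times F_z\subseteq O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
(a) List the simple strategies of all positive lengths as $\pi_1,\pi_2,\ldots$, with lengths $n_1,n_2,\ldots$. For $k\ge1$, define $\sigma_k$ as follows. Start with $i=1$, and run $\pi_i$ afresh on consecutive blocks of $n_i$ rounds. Whenever the total payoff of a completed block has norm greater than $4^{-k}n_i$, increase $i$ by one. Our strategy is Algorithm~\ref{alg:combine} applied to $\sigma_1,\sigma_2,\ldots$. It depends only on $C$, $\cZ$ and $g$.

Let $\W$ be closed, and suppose that the origin is pointwise approachable. By Theorem~\ref{thm:compact}, it is uniformly approachable. Fix $k$. For some large $n\ge H$, there is thus an $n$-round strategy with $\norm{S_n}<4^{-k}n$ on every admissible word in $\cZ^n$. This strategy spends its first $H$ rounds observing a window. The set $A$ of admissible words of length $n$ is closed, so
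\[
O:=\Bigl\{(x_t,z_t)_{t\le n}:\ (z_1,\ldots,z_n)\notin A\ \text{ or }\ \Bigl\|\sum_{t\le n}g(x_t,z_t)\Bigr\|_2<4^{-k}n\Bigr\}
\]
is open. By Lemma~\ref{lem:simple}, some $\pi_{i(k)}$ of length $n$ has all its plays in $O$.

Every block of an admissible sequence is admissible, so $\sigma_k$ never moves beyond the index $i(k)$. Up to any time, there is at most one failed block for each $i<i(k)$, and at most one unfinished block. Every other block has average payoff of norm at most $4^{-k}$. Hence
\[
\norm{S_T^{(k)}}\le4^{-k}T+K_k,\qquad K_k:=2L\sum_{i\le i(k)}n_i,
\]
for all $T$ and all admissible sequences. Proposition~\ref{prop:combine} now gives
\[
\frac{\norm{S_T}}{T}\le\inf_{k\ge1}\Bigl\{16\cdot2^{-k}+\frac{2^{k+4}K_k}{T}\Bigr\}.
\]
The right side does not depend on the outcome sequence and tends to zero.

(b) Fix $\W$ and write $R_T=R_T(\W)$. This sequence is nondecreasing, and $R_1\le L$. The space of strategies is a countable product of copies of $C$, so it is compact. Since $\cZ$ is finite, the worst-case value of $\max_{t\le T}\norm{S_t}$ is continuous on this space. Hence the infimum defining $R_T$ is attained. By the same compactness, if $\sup_TR_T\le b$, then one strategy keeps $\norm{S_t}\le b$ for all $t$.

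For $j\ge0$, let $T_j:=\sup\{T:R_T\le2^jL\}\in[1,\infty]$. Play in phases $j=0,1,\ldots$. Phase $j$ lasts $T_j$ rounds and uses a fresh strategy that keeps the payoff accumulated in that phase within norm $2^jL$. This is possible because suffixes of admissible sequences are admissible.

If round $T$ lies in phase $j$, then $\norm{S_T}\le2^{j+1}L$. If also $j\ge1$, then $T>T_{j-1}$, and so $R_T>2^{j-1}L$. In all cases $\norm{S_T}\le4\max\{R_T,L\}$.

There are countably many pairs $(H,\W)$. Apply Algorithm~\ref{alg:combine} to the corresponding list of phased strategies. For the $k$th pair, Proposition~\ref{prop:combine} gives the claim with $\kappa(\W)=2^{k+6}$.
\end{proof}

\subsection{A key lemma}

\begin{lemma}\label{lem:key}
Let $\eta>4L^{2/3}(\ls)^{1/3}$, and let $X$ be a sub-constraint. There are a state $s\in X$, a strategy $\sigma$ and a constant $K\ge0$ such that
\[
\norm{S_T}\le K+\eta T\qquad\text{for all }T\ge0
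\]
along every path in $X$ that starts at $s$.
\end{lemma}

\begin{proof}
If $\ls=L$, then $\eta>L$ and any strategy works. Otherwise choose $\ls<\varepsilon'<\varepsilon\le L$ with $4L^{2/3}\varepsilon^{1/3}<\eta$.

\textbf{One state serves all directions.} Let $w_1,\ldots,w_J$ be an $(\varepsilon-\varepsilon')/L$-net of $\Sph$. Define
\[
X_0:=X,\qquad X_j:=\{s\in X_{j-1}:\ \mu^{w_j,X}(s)<\varepsilon'\}.
\]
We show by induction that each $X_j$ is nonempty and contains every successor in $X$ of each of its states. This holds for $X_0$. If it holds for $X_{j-1}$, then $X_{j-1}$ is a sub-constraint. Moreover, the paths in $X$ that start in $X_{j-1}$ are exactly the paths in $X_{j-1}$. Hence $\mu^{w_j,X}=\mu^{w_j,X_{j-1}}$ on $X_{j-1}$. The infimum of this function is at most $\ls<\varepsilon'$, so $X_j$ is nonempty. Closure under successors follows from (F3).

Fix $s\in X_J$. There is $K_0\ge0$ with $D_n^{w_j,X}(s)\le K_0+\varepsilon'n$ for all $j$ and $n$. Replacing a direction $w$ by $u$ changes each one-round payoff by at most $L\norm{u-w}$. So $D_n^{u,X}(s)$ is $nL$-Lipschitz in $u$, and
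\begin{equation}\label{eq:root}
D_n^{u,X}(s)\le K_0+\varepsilon n\qquad\text{for all }u\in\Sph,\ n\ge0.
\end{equation}

\textbf{Blackwell's strategy on geometric epochs.} Put $\delta:=(\varepsilon/L)^{2/3}\in(0,1]$ and
\[
t_0:=1,\qquad m_j:=\lceil\delta t_j\rceil,\qquad t_{j+1}:=t_j+m_j.
\]
The first action is arbitrary. After round $t_j$, write $S_{t_j}=r_ju_j$ with $r_j\ge0$ and $u_j\in\Sph$. For the next $m_j$ rounds, play the strategy from (F1) in direction $u_j$ with $\gamma=1$. The state $s_{t_j}$ was reached from $s$ in $t_j$ steps within $X$, so \eqref{eq:root} gives
\[
\ip{u_j,S_{t_{j+1}}-S_{t_j}}
\le V_{m_j}^{u_j,X}(s_{t_j})+1
\le D_{t_{j+1}}^{u_j,X}(s)+1
\le K_0+1+\varepsilon t_{j+1}=:b_j.
\]
Expanding the square yields
\[
r_{j+1}^2\le r_j^2+2r_jb_j+L^2m_j^2\le(r_j+b_j)^2+L^2m_j^2.
\]
We have $r_0\le L$, and $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$ for $a\ge0$. By induction,
\begin{equation}\label{eq:recursion}
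r_j\le L+\sum_{i<j}b_i+L\Bigl(\sum_{i<j}m_i^2\Bigr)^{1/2}.
\end{equation}

Since $t_{i+1}\ge(1+\delta)t_i$ and $\sum_{i<j}m_i\le t_j$, we have
\[
j\le\log_{1+\delta}t_j,\qquad
\sum_{i<j}t_{i+1}\le\frac{1+\delta}{\delta}\,t_j\le\frac{2t_j}{\delta},\qquad
\sum_{i<j}m_i^2\le(\delta t_j+1)\,t_j.
\]
Let $t_j\le T<t_{j+1}$. Then $T-t_j\le\delta T$, so $\norm{S_T}\le r_j+L\delta T$. Substituting the three bounds into \eqref{eq:recursion} gives
\[
\norm{S_T}\le\Bigl(\frac{2\varepsilon}{\delta}+L\sqrt\delta+L\delta\Bigr)T+L\sqrt T+(K_0+1)\log_{1+\delta}T+L.
\]
Here $\varepsilon/\delta=L\sqrt\delta=L^{2/3}\varepsilon^{1/3}$ and $\delta\le\sqrt\delta$. So the coefficient of $T$ is at most $4L^{2/3}\varepsilon^{1/3}<\eta$. The other terms are $o(T)$ and do not depend on the path. The claim follows for a sufficiently large $K$.
\end{proof}

\end{document}
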